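\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\an}{an}

\title{A short proof of the graphical criterion for marginal causal
effects\\ in censored continuous-time event histories}
\author{Claude}
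\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of identifying, from right-censored event
histories, the effect of changing the intensity of a treatment process.
R{\o}ysland, Ryalen, Nyg{\aa}rd and Didelez showed that re-weighting
identifies this effect when, in a local independence graph, censoring is
$\delta$-separated from the measured processes and the unmeasured nodes are
eliminable. We give a simpler proof of their theorem. The two graphical
conditions imply a single connectivity property. Under this property the
treatment and censoring mechanisms cancel from Bayes' formula for the
intensity of every other observed process, and the weights appear as a
quotient of two likelihoods. The only substantial tool is Jacod's likelihood
formula. No stochastic calculus, induction over the unmeasured nodes or
global Markov theorem for $\delta$-separation is required. The argument also
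shows exactly which positivity conditions are involved.
\end{abstract}

\section{Introduction}

Many questions in survival analysis concern what would happen if treatment
were started earlier, or given more often, than it was in the data. Marginal
structural models address such questions by re-weighting, both in discrete
time \citep{RHB} and in continuous time \citep{R11}. Whether the weights can
be computed from the measured variables depends on the role of those left
unmeasured.

For counting processes, this role can be displayed in a local independence
graph \citep{D08}. Causal uses of these graphs were developed by \citet{R12}
and \citet{D15}. A general identification theorem, covering unmeasured
processes, time-dependent confounding and censoring together, is the main
result (Theorem~2) of \citet{RRND}, whom we cite as RRND. They characterise
causal validity by a stochastic exponential, remove the unmeasured nodes one
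block at a time, and treat interventions on censoring separately. Each
removal relies on the global Markov theorem of \citet{D08}, which turns a
$\delta$-separation into a local independence. We know of no other proof. The
recent identification results of \citet{RSR} concern a different model, based
on potential outcomes.

The contribution of this paper is a proof in which \emph{all unmeasured nodes
are integrated out at once}, and in which treatment and censoring are handled
by the same lemma. The guiding idea is borrowed from causal DAGs, where
\citet{TP} group the factors of a likelihood into components linked by hidden
variables. We apply it to the node-wise likelihood factorisation of
\citet{D08} and \citet{R12}, and compute observed intensities by the
reference-measure form of Bayes' formula familiar from filtering \citep{B81}.
No result of RRND is used.

Section~\ref{sec:models} recalls the model. Section~\ref{sec:marg} states the
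key lemma on observed intensities, and Section~\ref{sec:cens} gives an
explicit de-censoring map. Section~\ref{sec:msm} contains the identification
theorem and an illustration. Complete proofs are in the appendices.

\section*{Set-Up and Notation}

A finite set $\cV=\cB\,\dot\cup\,\cN$ indexes baseline variables ($\cB$),
with values in standard Borel spaces, and counting processes $N^i$ on $[0,T]$
($i\in\cN$). We work on the canonical space. Under all laws considered, the
processes have intensities, finitely many jumps and no common jumps. The
uncompleted filtration generated by $A\subset\cV$ is $\F^A=(\F^A_t)$. We
write $R|_{\mathcal G}$ for the restriction of a law $R$ to $\mathcal G$, and
$f\cdot R$ for the measure with density $f$ with respect to $R$. The
conventions $0^0=1$, $e^{-\infty}=0$ and $0\cdot\infty=0$ apply.

\section{Local Independence Models}\label{sec:models}

\subsection{Intensities and likelihoods}

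An $\F^A$-\emph{intensity} of $N^i$ under $R$, where $i\in A$, is an
$\F^A$-predictable process $\lambda$ with values in $[0,\infty)$ such that
\begin{equation}\label{eq:int}
 E_R\int_0^T h_t\,dN^i_t=E_R\int_0^T h_t\lambda_t\,dt
 \qquad\text{for all $\F^A$-predictable } h\ge0 .
\end{equation}
The choices $h_t=I(N^i_{t-}<n)$ show that $\int_0^T\lambda_t\,dt<\infty$
$R$-a.s. An intensity that is predictable for a smaller filtration is clearly
an intensity for that filtration too.

Given $R$, let $Q$ be the law under which the baseline variables are
distributed as under $R$, while the processes are unit-rate Poisson,
independent of each other and of the baseline variables. Put
\[
 Z^i_t(\lambda)=\prod_{s\le t}\lambda_s^{\Delta N^i_s}\,
 \exp\Big\{\int_0^t(1-\lambda_s)\,ds\Big\}.
\]
\emph{Jacod's formula} (\citealp{J75}; see also \citealp{JS,Jacobsen}) states
the following. If $\lambda^i$, $i\in A\cap\cN$, are $\F^A$-intensities under
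$R$, then for every $\F^A$-stopping time $\tau\le T$,
\begin{equation}\label{eq:jacod}
 R=\Big\{\prod_{i\in A\cap\cN}Z^i_\tau(\lambda^i)\Big\}\cdot Q
 \qquad\text{on }\F^A_\tau .
\end{equation}
This is the usual counting-process likelihood, on which RRND also build their
model.

\subsection{Graphs and $\delta$-separation}

Let $G$ be a directed graph on $\cV$ that is acyclic on $\cB$ and has no edge
from $\cN$ to $\cB$. Cycles among processes are permitted. Write $\pa(v)$ for
the parents of $v$, $\cl(v)=\{v\}\cup\pa(v)$, and $\an(A)$ for $A$ together
with its ancestors. As in RRND (Sections~2.2 and~3.1), a law $P$ in the model
$\cP(G)$ has two properties.
\begin{itemize}
\item[(M1)] Each $N^i$ has an $\F^{\cV}$-intensity $\alpha^i$ that is
$\F^{\cl(i)}$-predictable.
\item[(M2)] The baseline variables have the directed Markov property
\citep{L96}. In particular, suppose that $A=\an(A)\subset\cB$ is partitioned
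into $A_0,A_1,A_2$, and that no $\cl(v)$ with $v\in A$ meets both $A_1$ and
$A_2$. Then $A_1$ and $A_2$ are conditionally independent given $A_0$.
\end{itemize}

The \emph{tail} of an edge $u\to v$ is $u$. A \emph{trail} consists of
distinct nodes, each joined to the next by a specified edge of either
direction. An interior node is a \emph{collider} if both its edges point into
it, and a \emph{non-collider} otherwise. A trail is \emph{open} given $\cS$
if its non-colliders lie outside $\cS$ and its colliders lie in $\an(\cS)$.
For $A\subset\cS\cap\cN$ and $B$ disjoint from $\cS$, the
\emph{$\delta$-separation} $B\nrightarrow_G A\mid\cS$ means that no trail
starting in $B$ and ending with an edge into some $a\in A$ is open given
$\cS\setminus\{a\}$.

\section{Intensities under Marginalisation}\label{sec:marg}

Fix $P\in\cP(G)$ and a set $\cO\subset\cV$ of \emph{observed} nodes; the
other nodes are \emph{hidden}. Let $\cX\subset\cO\cap\cN$ be the processes on
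which we intervene, and let $\cY=(\cO\cap\cN)\setminus\cX$.

Causal validity means that an intervention changes the intensities of its
targets and nothing else. Accordingly, we call a law $R$ a \emph{regime} if
it has the same baseline distribution as $P$, each $N^i$ with $i\notin\cX$
keeps its $\F^{\cV}$-intensity $\alpha^i$, and each $N^a$ with $a\in\cX$ has
an $\F^{\cV}$-intensity that is $\F^{\cO\cup\pa(a)}$-predictable. Note that
$P$ is itself a regime.

\begin{definition}\label{def:H}
Let $H$ be the subgraph of $G$ on $\an(\cO)$ that retains only the edges with
a hidden tail. We call $\cX$ \emph{unconfounded} if no trail in $H$ joins
$\cX$ to $\cY$.
\end{definition}

\begin{lemma}\label{lem:bayes}
If $\cX$ is unconfounded, then for each $y\in\cY$ there is a single process
$\lambda^y$ that is an $\F^{\cO}$-intensity of $N^y$ under every regime. If
$a\in\cX$ has no children, then $\lambda^y$ is
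$\F^{\cO\setminus\{a\}}$-predictable.
\end{lemma}

The proof, in Appendix~\ref{app:bayes}, computes $\lambda^y$ by Bayes'
formula. The components of $H$ containing $\cX$ contribute the same factor to
the numerator and the denominator, so they drop out. The conclusion is a
continuous-time form of the `simple stability' of \citet{DD}.

\section{Recovering the Uncensored Law}\label{sec:cens}

Let $N^c$ be the censoring process, with first jump at $C$ (where $C=\infty$
if there is none). Let $\cV_0\subset\cV\setminus\{c\}$ contain the nodes of
interest, and put $\cN_0=\cV_0\cap\cN$. A law $R$ has \emph{independent
censoring} if the processes in $\cN_0$ have $\F^{\cV_0\cup c}$-intensities
that are $\F^{\cV_0}$-predictable. A \emph{de-censoring map}, in the sense of
RRND, is a map $\zeta$ such that
\[
 \zeta\big(R|_{\F^{\cV_0\cup c}_{t\wedge C}}\big)=R|_{\F^{\cV_0}_t},
 \qquad t\le T,
\]
for every $R$ that has independent censoring and satisfies
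\begin{equation}\label{eq:zpos}
 R(C\ge t\mid\F^{\cV_0}_t)>0\quad R\text{-a.s., for all }t<T .
\end{equation}

\begin{lemma}\label{lem:zeta}
Let $R$ have independent censoring, let $\kappa$ be an
$\F^{\cV_0\cup c}$-intensity of $N^c$ under $R$, and let $\kappa^\circ$ be
$\kappa$ evaluated with the path of $N^c$ set to zero. Then
\[
 R(C\ge t\mid\F^{\cV_0}_t)=S_t:=\exp\Big(-\int_0^t\kappa^\circ_s\,ds\Big).
\]
A de-censoring map exists. For $R$ satisfying \eqref{eq:zpos} and $t<T$, it
is given by
\begin{equation}\label{eq:ipcw}
 R(D)=E_R\Big\{I(D)\,I(C>t)\exp\Big(\int_0^t\kappa_s\,ds\Big)\Big\},
 \qquad D\in\F^{\cV_0}_t .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:zeta}. Formula \eqref{eq:ipcw} is inverse
probability of censoring weighting \citep{RR}.

\section{Identification of Marginal Causal Effects}\label{sec:msm}

\subsection{Interventions, weights and positivity}

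Let $\cV=\cV_0\,\dot\cup\,\cL\,\dot\cup\,\cU\,\dot\cup\,\{c\}$, where $\cL$
holds the measured covariates, $\cU$ is unmeasured, and $x\in\cN_0$ is the
treatment. In the notation of Section~\ref{sec:marg}, we take
\[
 \cO=\cV_0\cup\cL\cup\{c\},\qquad \cX=\{x,c\},\qquad
 \cY=(\cO\cap\cN)\setminus\cX .
\]
Let $\lambda^x,\lambda^c$ be $\F^{\cO}$-intensities of $N^x,N^c$ under
$P\in\cP(G)$. The interventions are specified by an $\F^{\cV_0}$-predictable
$\tilde\lambda^x=\rho^x\lambda^x$ and an $\F^{\cV_0\cup c}$-predictable
$\tilde\lambda^c=\rho^c\lambda^c$, where $\rho^x,\rho^c\ge0$ are
$\F^{\cO}$-predictable.

The causal validity assumed by RRND, which by their Remark~5 includes
randomised censoring, provides two regimes. Under the target law $\tilde P$,
the $\F^{\cV}$-intensities of $(N^x,N^c)$ are $(\tilde\lambda^x,0)$, so
censoring is prevented. Under $\tilde P^r$ they are
$(\tilde\lambda^x,\tilde\lambda^c)$. The weights are
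\[
 W_t=\prod_{a\in\{x,c\}}\Big[\prod_{s\le t}(\rho^a_s)^{\Delta N^a_s}\,
 \exp\Big\{-\int_0^t(\rho^a_s-1)\lambda^a_s\,ds\Big\}\Big].
\]

RRND take $\rho^x$ and $\rho^c$ to be bounded, and have the standing
requirement (their Section~3.4) that interventional laws be absolutely
continuous with respect to $P$. Since
$\int_0^T(\lambda^x_s+\lambda^c_s)\,ds<\infty$ $P$-a.s., these conditions
imply the following two, which are all we need.
\begin{itemize}
\item[(P1)] $\int_0^{T\wedge C}(\lambda^x_s+\lambda^c_s)\,ds<\infty$
$\tilde P^r$-a.s.
\item[(P2)] $\int_0^t\tilde\lambda^c_s\,ds<\infty$ $\tilde P$-a.s., for all
$t<T$.
\end{itemize}
Both also hold whenever $\lambda^x$, $\lambda^c$ and $\rho^c$ are bounded.

\subsection{The identification theorem}

\begin{theorem}[RRND, Theorem 2]\label{thm:main}
In the above setting, with {\rm(P1)} and {\rm(P2)}, suppose that $c$ has no
children in $G$ and that
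\begin{itemize}
\item[\rm(i)] $\{c\}\nrightarrow_G\cY\cup\{x\}\mid\cV_0\cup\cL$;
\item[\rm(ii)] $\cU$ has a partition $\cU_1,\dots,\cU_m$ such that, for each
$k$, with $\cS_k=\cV_0\cup\cL\cup\bigcup_{j>k}\cU_j$,
\[
 \cU_k\nrightarrow_G\cY\mid\cS_k
 \qquad\text{or}\qquad
 \cU_k\nrightarrow_G\{x\}\mid\cS_k .
\]
\end{itemize}
Then, for every $t\le T$ and every de-censoring map $\zeta$,
\begin{equation}\label{eq:main}
 \tilde P|_{\F^{\cV_0}_t}
 =\zeta\Big\{\big(W_{t\wedge C}\cdot P|_{\F^{\cO}_{t\wedge C}}\big)
 \big|_{\F^{\cV_0\cup c}_{t\wedge C}}\Big\}.
\end{equation}
In particular, the law of $\cV_0$ under $\tilde P$ is identified from the
censored observations $\F^{\cO}_{T\wedge C}$.
\end{theorem}

Condition (ii) holds whenever $\cU$ is \emph{eliminable} in the sense of
RRND. In the first alternative, their Definition~3 also separates $\cU_k$
from the later blocks, which we do not need. Conditions (i) and (ii) enter
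only through the following fact about graphs, proved in
Appendix~\ref{app:graph}.

\begin{lemma}\label{lem:graph}
Under {\rm(i)} and {\rm(ii)}, the set $\cX=\{x,c\}$ is unconfounded.
\end{lemma}

This is close to Remark~3 of RRND, which notes that eliminable processes
create no bi-directed edge between the treatment and the other observed nodes
in the latent projection of \citet{MH}.

The theorem is proved in Appendix~\ref{app:main} by applying
Lemma~\ref{lem:bayes} twice. With $\cU$ hidden, it shows that the weights
turn $P$ into $\tilde P^r$. With $\cU\cup\cL$ hidden, it shows that
$\tilde P^r$ has independent censoring and agrees with $\tilde P$ on $\cV_0$.

\begin{remark}
The proof shows that (P1) is equivalent to $E_P(W_{T\wedge C})=1$, and that
(P2) is equivalent to \eqref{eq:zpos} for $\tilde P^r$. Thus they only ask
that re-weighting produce a probability measure and that the condition for
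applying $\zeta$ be met. Bounded $\rho^x,\rho^c$ would not suffice without
the standing requirement of absolute continuity. For instance, let $N^x$ jump
once, at a uniform time in $[0,T/2]$, let nobody be censored, and take
$\rho^x=0$. Then $W_T=0$ $P$-a.s.
\end{remark}

\subsection{Illustration}

RRND illustrate their theorem by a graph with an outcome $N^y$, a
time-dependent confounder $L$ and three unmeasured processes (their
Figure~1). Deleting all edges out of observed nodes leaves
\[
 H:\qquad U^2\to N^x,\qquad U^3\to N^c,\qquad L\leftarrow U^1\to N^y .
\]
The third component contains neither treatment nor censoring. Hence the
observed intensities of $L$ and $N^y$ are the same in every regime, whatever
feedback there is among the observed processes. In their cervical screening
application, $N^x$ and $N^c$ have no hidden parents and are therefore
isolated in $H$.

\section{Conclusions and Discussion}

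We have derived the identification theorem of RRND from one cancellation in
Bayes' formula. Their theorem on marginalising eliminable processes (their
Theorem~1) follows along the way, by taking $\cX=\{x\}$ in
Lemma~\ref{lem:bayes} and in the proof of Lemma~\ref{lem:graph}.

The proof also shows that (i) and (ii) can be replaced by the assumption that
$\{x,c\}$ is unconfounded. This is checked by finding the connected
components of $H$, without searching for an ordered partition of $\cU$. It
allows a hidden common cause $N^x\leftarrow U\to N^c$ of treatment and
censoring, which (i) excludes. We make no claim that the condition is
necessary for identification.

\appendix

\section{Proof of Lemma~\ref{lem:bayes}}\label{app:bayes}

In every regime, the intensities of the processes in $\an(\cO)$ involve only
nodes in $\an(\cO)$. We may therefore discard the other nodes and assume
$\cV=\an(\cO)$. Let $K$ be the union of the connected components of $H$ that
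meet $\cY$, and let $K'=\cV\setminus K$. Then $\cX\subset K'$ by hypothesis.
By the definition of $H$,
\begin{equation}\label{eq:side}
 \text{every hidden node of $\cl(v)$ lies in the same set, $K$ or $K'$, as
 $v$.}
\end{equation}

For $f\ge0$, let $\av f$ be its integral over the hidden coordinates, with
the observed coordinates held fixed. Here the hidden baseline variables have
their conditional law given the observed baseline variables, and the hidden
processes are independent unit-rate Poisson. Thus $\av f$ is a version of
$E_Q(f\mid\F^{\cO}_T)$ that does not depend on the regime. By Fubini's
theorem, $\av\cdot$ takes $\F^{\cV}$-predictable processes to
$\F^{\cO}$-predictable ones. By \eqref{eq:side} and (M2), the hidden baseline
variables in $K$ are conditionally independent of those in $K'$, given the
observed ones. Hence
\begin{equation}\label{eq:split}
 \av{fg}=\av f\av g\quad Q\text{-a.s.}
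\end{equation}
if $f\ge0$ is $\F_T^{\cO\cup K}$-measurable and $g\ge0$ is
$\F_T^{\cO\cup K'}$-measurable.

Let $R$ be a regime. By \eqref{eq:jacod}, its density on $\F^{\cV}_t$ is
$L_tL'_t$, where $L_t$ and $L'_t$ collect the factors $Z^i_t$ with $i\in K$
and $i\in K'$, respectively. We omit from these products any jump at time $t$
itself. For fixed $t$ this changes them only on a $Q$-null set, and it makes
them left-continuous, hence predictable. As $\cX\subset K'$, only $L'$
depends on $R$. So, for $y\in\cY$, the $\F^{\cO}$-predictable process
\begin{equation}\label{eq:filter}
 \lambda^y_t=\frac{\av{\alpha^y_tL_t}}{\av{L_t}},
\end{equation}
taken to be zero when $\av{L_t}\in\{0,\infty\}$, does not depend on $R$.

By \eqref{eq:side}, we may apply \eqref{eq:split} with $g=L'_t$ and with
$f=\alpha^y_tL_t$ or $f=L_t$. For $\F^{\cO}$-predictable $h\ge0$ this gives
\[
 E_R(h_t\alpha^y_t)
 =E_Q\big(h_t\av{\alpha^y_tL_t}\av{L'_t}\big)
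 =E_Q\big(h_t\lambda^y_t\av{L_t}\av{L'_t}\big)
 =E_R(h_t\lambda^y_t).
\]
The middle equality covers the degenerate cases: $\av{L_t}=0$ forces
$\av{\alpha^y_tL_t}=0$, and $\av{L_t}=\infty$ forces $\av{L'_t}=0$ a.s.,
because $\av{L_t}\av{L'_t}$ has mean one. Integration over $t$ yields
\eqref{eq:int} for $\lambda^y$. In particular
$\int_0^T\lambda^y_t\,dt<\infty$ a.s.\ in every regime, so any infinite
values of $\lambda^y$ can be reset to zero.

Finally, a childless $a\in\cX$ belongs to no $\cl(i)$ with $i\in K$, so $N^a$
does not occur in \eqref{eq:filter}. \qed

\section{Proof of Lemma~\ref{lem:zeta}}\label{app:zeta}

By independent censoring, the processes in $\cN_0$ have the same intensities
for $\F^{\cV_0}$ as for $\F^{\cV_0\cup c}$. So by \eqref{eq:jacod}, if
$\Pi_t$ is the density of $R$ on $\F^{\cV_0}_t$, its density on
$\F^{\cV_0\cup c}_t$ is $\Pi_tZ^c_t(\kappa)$. On $\{C>t\}$ we have
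$Z^c_t(\kappa)=e^tS_t$. Under $Q$, this event has probability $e^{-t}$ and is
independent of $\F^{\cV_0}_t$. Therefore
\[
 R(D\cap\{C>t\})=E_Q\{I(D)\,\Pi_tS_t\}=E_R\{I(D)\,S_t\},
 \qquad D\in\F^{\cV_0}_t .
\]
Since $R(C=t)=0$, the first claim follows. If $S_t>0$ a.s., then
$I(C>t)/S_t$ has conditional mean one given $\F^{\cV_0}_t$, which is
\eqref{eq:ipcw}.

The right side of \eqref{eq:ipcw} depends only on
$R|_{\F^{\cV_0\cup c}_{t\wedge C}}$. Indeed, $D\cap\{C>t\}$ belongs to this
$\sigma$-algebra, and $\int_0^{\cdot\wedge C}\kappa_s\,ds$ is the a.s.\ unique
compensator of $N^c_{\cdot\wedge C}$ in the stopped filtration. This defines
$\zeta$ for $t<T$. Almost surely no process jumps at $T$, so the laws for
$t<T$ also determine the law for $t=T$. \qed

\section{Proof of Lemma~\ref{lem:graph}}\label{app:graph}

Suppose that some trail in $H$ joins $\cX$ to $\cY$. Among all such trails
choose one with the fewest colliders, say $\pi$, from $a\in\cX$ to $y\in\cY$.
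All tails in $H$ are hidden, so the non-colliders of $\pi$ lie in $\cU$, and
its end edges point into $a$ and $y$.

We claim that every collider $w$ of $\pi$ lies in $\an(\cO\cap\cB)$. The
re-routing argument is the standard one for $d$-separation
\citep[cf.][]{L96}. Let $\gamma$ be a shortest directed path from $w$ to
$\cO$, of length zero if $w\in\cO$. It lies in $H$. If $\gamma$ ended in
$\cY$, we could follow $\pi$ from $a$ until it first meets $\gamma$, and then
follow $\gamma$. The only colliders of this new trail would be colliders of
$\pi$ strictly before $w$, contradicting minimality. The same argument,
started from $y$, shows that $\gamma$ does not end in $\cX$. So it ends in
$\cO\cap\cB$, as claimed.

If $a=c$, then $\pi$ is open given $(\cV_0\cup\cL)\setminus\{y\}$, contrary to
(i). If $a=x$, let $k$ be the largest index such that $\pi$ meets $\cU_k$,
say in $u$. No non-collider of $\pi$ lies in $\cS_k$. Hence the part of $\pi$
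from $u$ to $y$ is open given $\cS_k\setminus\{y\}$, and the part from $u$ to
$x$ is open given $\cS_k\setminus\{x\}$. Both alternatives in (ii) then fail.
\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Step 1 (re-weighting).}
By Lemmas~\ref{lem:graph} and~\ref{lem:bayes}, each $N^y$, $y\in\cY$, has the
same $\F^{\cO}$-intensity $\lambda^y$ under $P$ and $\tilde P^r$. Let
$\tau=t\wedge C$. By \eqref{eq:jacod}, the densities of these two laws on
$\F^{\cO}_\tau$ are
\[
 Z^x_\tau(\lambda^x)\,Z^c_\tau(\lambda^c)\prod_{y\in\cY}Z^y_\tau(\lambda^y)
 \qquad\text{and}\qquad
 Z^x_\tau(\tilde\lambda^x)\,Z^c_\tau(\tilde\lambda^c)
 \prod_{y\in\cY}Z^y_\tau(\lambda^y).
\]
The second is $W_\tau$ times the first on the event
$\Gamma=\{\int_0^\tau(\lambda^x_s+\lambda^c_s)\,ds<\infty\}$. We have
$P(\Gamma)=1$, and $\tilde P^r(\Gamma)=1$ by (P1). Thus
\[
 W_\tau\cdot P=\tilde P^r(\,\cdot\,\cap\Gamma)=\tilde P^r
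 \qquad\text{on }\F^{\cO}_\tau .
\]
The argument of $\zeta$ in \eqref{eq:main} is therefore
$\tilde P^r|_{\F^{\cV_0\cup c}_{t\wedge C}}$.

\medskip\noindent
\emph{Step 2 (marginalising).}
Form $G'$ from $G$ by replacing the parent sets of $x$ and $c$ with
$\cV_0\setminus\{x\}$ and $\cV_0$. Then $\tilde P^r\in\cP(G')$, and $c$ still
has no children. Apply Lemma~\ref{lem:bayes} to this model, now observing
$\cV_0\cup\{c\}$ and intervening on $c$ alone. No edge at $c$ has a hidden
tail, so $\{c\}$ is unconfounded, and both $\tilde P^r$ and $\tilde P$ are
regimes. The processes in $\cN_0$ thus have $\F^{\cV_0\cup c}$-intensities
that are $\F^{\cV_0}$-predictable and common to the two laws. Hence
$\tilde P^r$ has independent censoring and, by \eqref{eq:jacod},
\begin{equation}\label{eq:agree}
 \tilde P^r=\tilde P\qquad\text{on }\F^{\cV_0}_T .
\end{equation}

\noindent
\emph{Step 3 (de-censoring).}
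Take $R=\tilde P^r$ and $\kappa=\tilde\lambda^c$ in Lemma~\ref{lem:zeta}.
Since $N^c\equiv0$ under $\tilde P$, condition (P2) says that $S_t>0$
$\tilde P$-a.s.\ for $t<T$. As $S_t$ is $\F^{\cV_0}_t$-measurable,
\eqref{eq:agree} makes this equivalent to \eqref{eq:zpos} for $\tilde P^r$.
So $\zeta$ applies, and
\[
 \zeta\big(\tilde P^r|_{\F^{\cV_0\cup c}_{t\wedge C}}\big)
 =\tilde P^r|_{\F^{\cV_0}_t}=\tilde P|_{\F^{\cV_0}_t}.
\]
Together with Step~1, this is \eqref{eq:main}. Its right side involves only
the chosen interventions, the law $P|_{\F^{\cO}_{T\wedge C}}$, and the
intensities $\lambda^x,\lambda^c$ up to time $C$, which that law determines.
This proves identification. \qed

\end{document}
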